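# When are quantum non-signalling correlations more powerful than entanglement for a single use of a channel?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the optimal average probabilities of sending one of $M$ messages through a single use of a quantum channel with shared entanglement and with quantum non-signalling correlations. We show that they agree for every channel with input dimension $a$ and output dimension $b$ if and only if $M=1$, $M\ge\min(a,b)^2$, or $a=b=2$. For qubit channels we evaluate the common value for every $M$. Thus the zero-error coincidence found by Park and Lee holds at every error probability, and qubit channels are the only nontrivial exception. For channel simulation there is no such exception. We also give a channel on a four-dimensional system for which, with nine messages, entanglement approaches the non-signalling optimum but no code with finite-dimensional entanglement attains it.

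## I. Introduction

When a channel is used only once, the probability of transmitting a message correctly depends on the correlations available to the sender and the receiver. With shared entanglement (SE), the optimum involves auxiliary systems of unbounded dimension, and it is rarely known. With quantum non-signalling (QNS) correlations, it is a semidefinite program (SDP) [1–3]. It is therefore useful to know when this SDP gives the entanglement-assisted value exactly.

In general it does not, even for classical channels [4, 5], and approximation ratios between the two values have been studied in Ref. [6]. The values do agree once there are enough messages for dense coding. This is essentially the evaluation of the entanglement-assisted communication value in Ref. [7].

Park and Lee [8] found a coincidence of a different kind. For every qubit channel, the one-shot *zero-error* capacities with SE and with QNS correlations are equal. Their proof computes the two capacities separately, by a case analysis on the support of the Choi–Jamiołkowski (CJ) matrix. This leads to a question that does not seem to have been asked: for which input dimension $a$, output dimension $b$ and number of messages $M$ does the *dimension alone* force the two optimal success probabilities to agree?

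In this paper, we show that this happens exactly when

$$M=1,\qquad\text{or}\qquad M\ge\min(a,b)^2,\qquad\text{or}\qquad a=b=2. \tag{1}$$

For qubit channels, we obtain a closed formula that contains the zero-error equality of Ref. [8] and explains it. In every case outside (1), we construct a channel on which QNS correlations beat entanglement by a positive margin, whatever the dimension of the entanglement. For $d\ge3$, this happens even with $d^2-1$ messages and channels arbitrarily close to the noiseless channel on $\mathbb C^d$. The margins are obtained by compactness, and we do not estimate them.

The separations cannot be proved by examining finite-dimensional codes one at a time. Indeed, we exhibit a channel for which every such code falls short of the QNS value, although their supremum equals it.

Section II treats qubit channels. Section III proves the separations and the classification, together with its analogue for simulation. Section IV gives the channel with no optimal code, and Section V concludes with an example on two channel uses.

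## II. The one-shot success probabilities of qubit channels

In this section, we express both success probabilities through channels running from the receiver to the sender, and then evaluate them for qubit channels.

### A. Codes and simulations

Let $\mathcal N$ be a channel from $A$ to $B$, where $\dim A=a$ and $\dim B=b$. An *SE code* with $M$ messages consists of a finite-dimensional system $R$, states $\omega_1,\dots,\omega_M$ on $A\otimes R$ with a common marginal on $R$, and a POVM $\{E_m\}$ on $B\otimes R$. Such families of states are exactly those that Alice can prepare by acting on her half of a shared state. Define

$$f^{\rm SE}(\mathcal N,M)=\sup\frac1M\sum_m\operatorname{Tr}E_m(\mathcal N\otimes\mathcal I)(\omega_m).$$

Let $f^{\rm QNS}(\mathcal N,M)$ be the corresponding optimum with QNS correlations. Neither quantity increases under pre- or post-processing of $\mathcal N$.

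For $T:A\to B$, write $|T\rangle=\sum_i|i\rangle\otimes T|i\rangle$. Orthogonality of operators refers to $\langle F|T\rangle=\operatorname{Tr}F^\dagger T$. The span of the Kraus operators of a channel is its *Kraus operator space*.

Given a channel $\mathcal D$ from $B$ to $A$, let $\langle\mathcal D,\mathcal N\rangle$ be the trace of the linear map $\mathcal D\circ\mathcal N$. If $\mathcal N=\sum_jT_j\cdot T_j^\dagger$ and $\mathcal D=\sum_kF_k^\dagger\cdot F_k$, then

$$\langle\mathcal D,\mathcal N\rangle=\sum_{j,k}|\operatorname{Tr}F_k^\dagger T_j|^2=\operatorname{Tr}JU, \tag{2}$$

where $J=\sum_j|T_j\rangle\langle T_j|$ is the CJ matrix of $\mathcal N$ and $U=\sum_k|F_k\rangle\langle F_k|$. Channels $\mathcal D$ correspond bijectively to operators $U\ge0$ with $\operatorname{Tr}_AU=I_B$.

Let $\mathcal S_M^{\rm QNS}$ be the compact set of channels $\mathcal D$ such that

$$U\le S\otimes I_B\quad\text{for some $S$ on $A$ with }\operatorname{Tr}S=M. \tag{3}$$

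For these channels, $0\le\langle\mathcal D,\mathcal N\rangle\le M$. If $S$ is diagonal and positive definite, the inequality in (3) holds exactly when the Gram matrix $[\operatorname{Tr}F_j^\dagger F_kS^{-1}]_{jk}$ is at most the identity.

We use the following known facts, which are Theorem 2 of Ref. [1] and Theorem 3 of Ref. [3] in our notation. See also Ref. [2].

**Lemma 1.** *The set $\mathcal S_M^{\rm QNS}$ consists of the channels that can be simulated exactly with QNS correlations and one of $M$ classical messages. Moreover,*

$$f^{\rm QNS}(\mathcal N,M)=\frac1M\max_{\mathcal D\in\mathcal S_M^{\rm QNS}}\langle\mathcal D,\mathcal N\rangle .$$

An SE code can also be run backwards. Bob measures an input $\rho$ on $B$ together with $R$ and sends the outcome $m$ to Alice, who applies her $m$th encoding. This implements

$$\mathcal D(\rho)=\sum_m\operatorname{Tr}_{BR}\,E_m(\rho\otimes\omega_m), \tag{4}$$

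and every SE simulation with $M$ messages has this form. Let $\mathcal S_M^{\rm SE}$ be the set of these channels. Its closure $\overline{\mathcal S}{}_M^{\rm SE}$ lies in $\mathcal S_M^{\rm QNS}$.

The next lemma extends the duality between teleportation and dense coding in Ref. [9], which is the case of the identity channel.

**Lemma 2.** *For an SE code with associated channel (4), and any linear map $\mathcal N$,*

$$\sum_m\operatorname{Tr}E_m(\mathcal N\otimes\mathcal I)(\omega_m)=\langle\mathcal D,\mathcal N\rangle.$$

*Hence, for a channel $\mathcal N$, $Mf^{\rm SE}(\mathcal N,M)$ is the maximum of $\langle\mathcal D,\mathcal N\rangle$ over $\overline{\mathcal S}{}_M^{\rm SE}$.*

*Proof.* By linearity, it suffices to consider a single term with $E=X\otimes Y$ and $\omega=Z\otimes W$. Both sides then equal $\operatorname{Tr}[X\mathcal N(Z)]\operatorname{Tr}[YW]$. ∎

**Proposition 3** (cf. Ref. [7]). *If $M=1$ or $M\ge\min(a,b)^2$, then $\mathcal S_M^{\rm SE}=\mathcal S_M^{\rm QNS}$, and so $f^{\rm SE}(\mathcal N,M)=f^{\rm QNS}(\mathcal N,M)$ for every $\mathcal N$.*

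*Proof.* For $M=1$, comparing traces in (3) gives $U=S\otimes I$, so $\mathcal D$ is constant. For $M\ge\min(a,b)^2$, any $\mathcal D$ can be simulated by teleporting its input or its output, whichever is smaller. ∎

Finally, put $\mathcal R_\tau(X)=(\operatorname{Tr}X)\tau$. Since $\mathcal D$ preserves the trace,

$$\langle\mathcal D,\mathcal R_\tau\rangle=\operatorname{Tr}\tau \tag{5}$$

for every operator $\tau$ on $B$. In particular, adding $\mathcal R_\tau$ with $\operatorname{Tr}\tau=0$ to a channel does not change the average success probability of any code.

### B. Qubit channels

A qubit channel acts on Bloch vectors as $r\mapsto\Lambda r+t$. Write $\Lambda=O_1\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3)O_2$ with $O_1,O_2\in SO(3)$ and $\lambda_1\ge\lambda_2\ge|\lambda_3|$, as in Ref. [10].

**Theorem 4.** *For every qubit channel $\mathcal N$,*

$$f^{\rm SE}(\mathcal N,M)=f^{\rm QNS}(\mathcal N,M)=\begin{cases}(1+\lambda_1)/2,&M=2,\\(2+2\lambda_1+\lambda_2+\lambda_3)/6,&M=3,\\(1+\lambda_1+\lambda_2+\lambda_3)/M,&M\ge4.\end{cases}$$

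*The value is attained with one maximally entangled pair of qubits.*

*Proof.* Let $\theta(X)=\sigma_2X^{\mathsf T}\sigma_2$ be the spin flip, which reverses Bloch vectors. The map $\theta\mathcal N\theta$ is a channel, with Kraus operators $\sigma_2\overline{T_j}\sigma_2$, and it acts as $r\mapsto\Lambda r-t$. Thus $\mathcal N'=(\mathcal N+\theta\mathcal N\theta)/2$ is a unital channel, and $\mathcal N-\mathcal N'=\mathcal R_\tau$ with $\tau=t\cdot\sigma/2$. By (5), every code performs equally well on $\mathcal N$ and on $\mathcal N'$.

Up to unitaries, $\mathcal N'$ is the Pauli channel $\sum_{i=0}^3p_i\,\sigma_i\cdot\sigma_i$ with

$$4p_0=1+\lambda_1+\lambda_2+\lambda_3,\qquad 4p_i=1+2\lambda_i-\lambda_1-\lambda_2-\lambda_3\quad(i=1,2,3).$$

We have $p_0\ge p_1\ge p_2\ge p_3$. For $U$ as in (3), the numbers $u_i=\langle\sigma_i|U|\sigma_i\rangle$ satisfy $0\le u_i\le M$ and $\sum_iu_i=2\operatorname{Tr}U=4$. Hence $\langle\mathcal D,\mathcal N'\rangle=\sum_ip_iu_i$ is at most

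$$2p_0+2p_1,\qquad 3p_0+p_1,\qquad 4p_0 \tag{6}$$

for $M=2$, $M=3$ and $M\ge4$, respectively.

Dense coding turns $\mathcal N'$ into a classical channel on $\mathbb Z_2^2$ that adds $0$ with probability $p_0$ and some $g\ne0$ with probability $p_1$. Choose $h\notin\{0,g\}$. For $M=2$, use the codewords $0,h$ and decode by cosets of $\{0,g\}$. For $M=3$, use $0,g,h$, decode each as itself, and decode $h+g$ as $h$. For $M\ge4$, use all four elements for four of the messages. These codes attain (6), and dividing by $M$ gives the formula. ∎

**Remark 5.** Two messages can be sent perfectly if and only if $\lambda_1=1$. This forces $t=0$, since $|t\pm\Lambda r|\le1$ for all unit vectors $r$. Three messages can be sent perfectly only if $p_0=1$, and then so can four. This recovers the one-shot zero-error capacities of qubit channels in Ref. [8].

For $M=2$, the optimum is also attained by sending two antipodal states with no assistance. The same number $1+\lambda_1$ appears in Ref. [7] as the unassisted communication value.

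## III. Separations in all other dimensions

In this section, we show that the equality fails outside (1). We first replace a sequence of nearly optimal SE codes by a single system of exact operator relations. We then show that these relations have no solution.

### A. Exact models

For an operator $X$ on $\mathbb C^k\otimes\mathcal H$, let $X_{ij}$ denote its blocks, which act on $\mathcal H$. We write $T$ for $T\otimes1$.

**Definition 6.** Let $K_1,K_0$ be spaces of operators from $A$ to $B$. A *$(K_1,K_0)$-model* with $M$ messages consists of a nonzero Hilbert space $\mathcal H$, a POVM $\{E_m\}_{m=1}^M$ on $B\otimes\mathcal H$, and projections $P_m$ on $A\otimes\mathcal H$, such that for every $m$:

1. $E_mTP_m=TP_m$ for all $T\in K_1$;
2. $E_mTP_m=0$ for all $T\in K_0$;
3. $\sum_i(P_m)_{ii}$ is injective.

In words, the decoder is always right after an operator in $K_1$ and always wrong after one in $K_0$. Condition 3 is equivalent to saying that the components $y_j$ of the vectors $\sum_j|j\rangle\otimes y_j$ in the range of $P_m$ span a dense subspace of $\mathcal H$.

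**Lemma 7.** *Let $\mathcal D=\sum_kF_k^\dagger\cdot F_k\in\overline{\mathcal S}{}_M^{\rm SE}$. Let $\mathcal N_1$ be a channel with Kraus operator space $K_1$ and $\langle\mathcal D,\mathcal N_1\rangle=M$, and let $K_0$ be orthogonal to every $F_k$. Then a $(K_1,K_0)$-model exists. If $\mathcal D\in\mathcal S_M^{\rm SE}$, it can be taken finite-dimensional.*

*Proof.* Choose SE codes, indexed by $\nu$, whose channels (4) converge to $\mathcal D$. Let $\mathcal A=\prod_\nu\mathcal L(R_\nu)$ be the $C^*$-algebra of bounded sequences. The decoders form a POVM $\{E_m\}$ in $\mathcal L(B)\otimes\mathcal A$. Taking limits along a free ultrafilter gives states $\omega_m$ on $\mathcal L(A)\otimes\mathcal A$ with a common restriction $\varphi$ to $\mathcal A$.

Let $T_j$ be Kraus operators of $\mathcal N_1$. By Lemma 2 and (2),

$$\sum_{m,j}\omega_m\big(T_j^\dagger(1-E_m)T_j\big)=0,\qquad\sum_m\omega_m(T^\dagger E_mT)=0\quad(T\in K_0). \tag{7}$$

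All terms are nonnegative, so each of them vanishes.

Extend these states to normal states over the von Neumann algebra $\mathcal W=\mathcal A^{**}$. Let $P_m\in\mathcal L(A)\otimes\mathcal W$ be the support projection of $\omega_m$, and let $p\in\mathcal W$ be that of $\varphi$. Then $P_m\le I\otimes p$.

If $X\ge0$ and $\omega_m(X)=0$, then $P_mXP_m=0$. Hence (7) gives conditions 1 and 2. Represent $\mathcal W$ faithfully as a von Neumann algebra of operators, and let $\mathcal H$ be the range of $p$. Compressing each $E_m$ by $I\otimes p$ gives a POVM on $B\otimes\mathcal H$ and preserves both conditions.

Let $q\le p$ be the kernel projection of $\sum_i(P_m)_{ii}$ in $\mathcal H$. Then $P_m(I\otimes q)=0$, so $\varphi(q)=\omega_m(I\otimes q)=0$. Since $\varphi$ is faithful on $p\mathcal Wp$, we get $q=0$. This proves condition 3.

If $\mathcal D$ comes from a single code, use $\mathcal W=\mathcal L(R)$ in the same argument. ∎

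The next lemma combines the two requirements in one channel. Let $\mathcal R=\mathcal R_{I/b}$.

**Lemma 8.** *Let $\mathcal N_1,\mathcal N_0$ be channels with Kraus operator spaces $K_1,K_0$. Suppose that some $\mathcal D\in\mathcal S_M^{\rm QNS}$ satisfies*

$$\langle\mathcal D,\mathcal N_1\rangle=M,\qquad\langle\mathcal D,\mathcal N_0\rangle=0. \tag{8}$$

*For $0<\delta<1$, put*

$$\mathcal N=(1-\delta)\,\mathcal N_1+\delta\,\frac{ab\,\mathcal R-\mathcal N_0}{ab-1}. \tag{9}$$

*Then $\mathcal N$ is a channel, and its optimizers in Lemma 1 are exactly the elements of $\mathcal S_M^{\rm QNS}$ satisfying (8). If no $(K_1,K_0)$-model exists, then $f^{\rm SE}(\mathcal N,M)<f^{\rm QNS}(\mathcal N,M)$. If no finite-dimensional one exists, then no SE code attains $f^{\rm QNS}(\mathcal N,M)$.*

*Proof.* The CJ matrix of $\mathcal N_0$ has trace $a$, and that of $ab\,\mathcal R$ is $aI$. Hence the fraction in (9) is a channel. By (5), every $\mathcal D'\in\mathcal S_M^{\rm QNS}$ satisfies

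$$\langle\mathcal D',\mathcal N\rangle=(1-\delta)\langle\mathcal D',\mathcal N_1\rangle+\delta\,\frac{ab-\langle\mathcal D',\mathcal N_0\rangle}{ab-1}.$$

Both pairings on the right lie in $[0,M]$, which identifies the optimizers. By (2), the second equation in (8) says that the operators $F_k$ are orthogonal to $K_0$. The last two assertions now follow from Lemmas 2 and 7. ∎

### B. Two and three messages

**Lemma 9.** *Let $\mathcal N$ have Kraus operator space $K$, and suppose that the products $T'^\dagger T$ with $T,T'\in K$ span $\mathcal L(A)$. Suppose also that the support projection $\Pi$ of its CJ matrix satisfies $\operatorname{Tr}_A\Pi=\kappa I_B$. Then, for $2\le M\le a/\kappa$,*

$$f^{\rm SE}(\mathcal N,M)<1=f^{\rm QNS}(\mathcal N,M).$$

*Proof.* Take

$$S=\frac MaI,\qquad U=\frac Ma\Pi+c(I-\Pi),\qquad c=\frac{1-\kappa M/a}{a-\kappa}\in\Big[0,\frac Ma\Big].$$

Then $\operatorname{Tr}_AU=I_B$, condition (3) holds, and $\operatorname{Tr}JU=M$.

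If $f^{\rm SE}=1$, Lemmas 2 and 7 give a $(K,\{0\})$-model. Since $0\le E_1\le1-E_2$, condition 1 gives $E_1TP_2=0$ for $T\in K$. Therefore

$$P_1T'^\dagger TP_2=P_1T'^\dagger E_1TP_2=0\qquad(T,T'\in K).$$

It follows that $P_1|i\rangle\langle j|P_2=0$, and hence $(P_1)_{ii}(P_2)_{jj}=0$, for all $i,j$. Summing over $i,j$ shows that a product of two injective operators is zero, which is impossible. ∎

**Proposition 10.** *For $(a,b)\in\{(2,3),(3,2)\}$ and $M\in\{2,3\}$, there is a channel with $f^{\rm SE}<f^{\rm QNS}$.*

*Proof.* We consider three cases.

(Case 1) Let $(a,b)=(2,3)$. Take the symmetric cloning channel, with Kraus operators

$$T_0=\sqrt{\tfrac23}|0\rangle\langle0|+\sqrt{\tfrac13}|1\rangle\langle1|,\qquad T_1=\sqrt{\tfrac13}|1\rangle\langle0|+\sqrt{\tfrac23}|2\rangle\langle1|.$$

They are orthonormal, and $T_0T_0^\dagger+T_1T_1^\dagger=\frac23I$. The products $T_0^\dagger T_0$ and $T_1^\dagger T_1$ span the diagonal matrices, and $T_0^\dagger T_1=\frac13|1\rangle\langle0|$. So Lemma 9 applies with $a/\kappa=3$.

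(Case 2) Let $(a,b,M)=(3,2,2)$. Take the Kraus operators $|v_j\rangle\langle j|$, $j=0,1,2$, where

$$|v_j\rangle=\cos(2\pi j/3)|0\rangle+\sin(2\pi j/3)|1\rangle.$$

No two of the $v_j$ are orthogonal, and $\sum_j|v_j\rangle\langle v_j|=\frac32I$. So Lemma 9 applies with $a/\kappa=2$.

(Case 3) Let $(a,b,M)=(3,2,3)$. Let $\mathcal N_1$ have the Kraus operators $|0\rangle\langle0|$ and $|0\rangle\langle1|+|1\rangle\langle2|$. Let $\mathcal N_0$ have the Kraus operators

$$|1\rangle\langle0|,\qquad\tfrac1{\sqrt2}|1\rangle\langle1|,\qquad\sqrt{\tfrac78}|0\rangle\langle2|,\qquad\tfrac1{\sqrt8}\big(2|0\rangle\langle1|-|1\rangle\langle2|\big).$$

Define $\mathcal D$ by

$$F_0=\tfrac{\sqrt3}2|0\rangle\langle0|,\qquad F_1=\tfrac12|0\rangle\langle1|+|1\rangle\langle2|.$$

Then $\sum_kF_kF_k^\dagger=I$. For $S=\operatorname{diag}(\frac34,\frac34,\frac32)$ the Gram matrix is the identity, so $\mathcal D\in\mathcal S_3^{\rm QNS}$. By (2), $\langle\mathcal D,\mathcal N_1\rangle=\frac34+\frac94=3$ and $\langle\mathcal D,\mathcal N_0\rangle=0$. By Lemma 8, it remains to exclude a model.

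Suppose that one exists. Let $\sum_j|j\rangle y_j$ lie in the range of $P_m$, and put $u=|0\rangle y_1+|1\rangle y_2$. Then $E_m$ fixes $|0\rangle y_0$ and $u$. It annihilates

$$|1\rangle y_0,\qquad|1\rangle y_1,\qquad|0\rangle y_2,\qquad2|0\rangle y_1-|1\rangle y_2.$$

Consequently $E_m|0\rangle y_1=\frac13u$ and $E_m|1\rangle y_2=\frac23u$. The self-adjoint operator

$$Y_m=1-(E_m)_{00}-\tfrac32(E_m)_{11}$$

therefore satisfies $Y_my_0=Y_my_2=0$ and $Y_my_1=\frac23y_1$. By condition 3, $\frac32Y_m$ is a projection. But $\sum_mE_m=1$ gives

$$\sum_{m=1}^3\tfrac32Y_m=\tfrac34\cdot1.$$

A projection bounded by $\frac34$ is zero, so this is a contradiction. ∎

### C. Four or more messages

We now take $\mathcal N_1$ to be the identity channel. The following lemma supplies $\mathcal N_0$, and it is the step that requires dimension at least three.

**Lemma 11.** *Every space $K$ of operators from $A$ to $B$ with codimension less than $b$ is the Kraus operator space of a channel.*

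*Proof.* The operators $\sum_jT_j^\dagger T_j$, for finite families $\{T_j\}$ spanning $K$, form a convex set that is closed under positive scaling. Suppose that it does not contain $I$. By separation and continuity, there is a nonzero Hermitian $H$ with $\operatorname{Tr}H\le0$ and $\operatorname{Tr}HT^\dagger T\ge0$ for all $T\in K$.

Such an $H$ has an eigenvector $h$ with a negative eigenvalue. The $b$-dimensional space $\{|v\rangle\langle h|:v\in B\}$ contains a nonzero $T\in K$, and for this operator $\operatorname{Tr}HT^\dagger T<0$. This is a contradiction. ∎

The next lemma describes the models in which $K_0$ is large. Its first step is a condition of Knill–Laflamme type [11] for all operators on the input.

**Lemma 12.** *Let $A=B=\mathbb C^d$ and $n=\sqrt M$. Let $F_0=\operatorname{diag}(x_1,\dots,x_d)$ with $x_i>0$ and $\sum_ix_i=n$. Let $L$ be a space of strictly upper triangular matrices, and put $K_0=(\mathbb CF_0+L)^\perp$.*

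*In any $(\mathbb CI,K_0)$-model, $G=\sum_mP_m$ is a projection. For each $m$ there is a system of matrix units $\{e^m_{ij}\}_{i,j=1}^d$ on $\mathcal H$ with $\sum_ie^m_{ii}=1$, and the following hold.*

*(a) $G_{ii}=\frac{x_i}n\sum_me^m_{ii}$, and hence $\sum_iG_{ii}/x_i=n\cdot1$.*

*(b) If row $i$ vanishes in every element of $L$, then $G_{li}=\delta_{li}1$ for all $l$.*

*(c) If row $i$ vanishes outside column $j$ in every element of $L$, then $1-G_{ii}\le\frac n{x_j}G_{jj}$.*

*Proof.* Since $E_mP_m=P_m$, the operator $C_m=E_m-P_m$ satisfies $0\le C_m\le1$ and $C_mP_m=0$. Thus $\sum_mP_m\le1$, so the $P_m$ are mutually orthogonal. Hence $G$ is a projection, and $1-G=\sum_mC_m$.

For $T\in K_0$, we have $P_mTP_m=P_mE_mTP_m=0$. Taking adjoints gives the same equation for $T\in K_0^\dagger$. By triangularity,

$$(\mathbb CF_0+L)\cap(\mathbb CF_0+L^\dagger)=\mathbb CF_0,$$

so $K_0+K_0^\dagger=F_0^\perp$. For any $Z$, the operator $Z-\frac1n(\operatorname{Tr}F_0Z)I$ lies in $F_0^\perp$. Therefore

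$$P_mZP_m=\tfrac1n(\operatorname{Tr}F_0Z)\,P_m.$$

With $Z=|k\rangle\langle l|$, this reads

$$(P_m)_{ik}(P_m)_{lj}=\delta_{kl}\frac{x_k}n(P_m)_{ij}.$$

Hence $e^m_{ij}=n(P_m)_{ij}/\sqrt{x_ix_j}$ are matrix units. The projection $\sum_ie^m_{ii}$ has the same kernel as $\sum_i(P_m)_{ii}$, so it is $1$ by condition 3. This proves (a), since $M/n=n$.

Next, $C_mTP_m=0$ both for $T\in K_0$ and for $T=I$. The space $K_0$ has codimension one in $L^\perp$, and $I\in L^\perp\setminus K_0$. So $C_mTP_m=0$ for all $T\in L^\perp$. Taking the $(l,k)$ block with $T=|i\rangle\langle k|$ gives

$$(C_m)_{li}\,e^m_{kk}=0\qquad\text{whenever }|i\rangle\langle k|\perp L.$$

In case (b), summing over $k$ gives $(C_m)_{li}=0$. In case (c), the positive contraction $(C_m)_{ii}$ is supported on $e^m_{jj}$, so $(C_m)_{ii}\le e^m_{jj}$. Summing over $m$ proves both statements. ∎

We apply this to amplitude damping channels. Given $M\ge2$, put $n=\sqrt M$ and $d=\lfloor n\rfloor+1$, and choose

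$$(x_1,\dots,x_d)=\begin{cases}(n-d+1,\,1,\dots,1)&\text{if $M$ is not a square},\\(\tfrac13,\tfrac23,\,1,\dots,1)&\text{if $M$ is a square}.\end{cases}$$

In both cases $\sum_ix_i=n$ and $x_d=1$. Define a channel $\mathcal D_M=\sum_{k=0}^1F_k^\dagger\cdot F_k$ on $\mathbb C^d$ by

$$F_0=\operatorname{diag}(x_1,\dots,x_d),\qquad F_1=\sum_{i<d}\sqrt{1-x_i^2}\;|i\rangle\langle i+1|.$$

**Proposition 13.** *For every $M\ge2$, we have $\mathcal D_M\in\mathcal S_M^{\rm QNS}$ and $\langle\mathcal D_M,\mathcal I\rangle=M$. For $K_0=\{F_0,F_1\}^\perp$, there is no $(\mathbb CI,K_0)$-model with $M$ messages.*

*Proof.* Take $S=nF_0$, which has trace $M$. The Gram matrix is diagonal, with entries

$$1\qquad\text{and}\qquad\frac1n\sum_{i<d}\frac{1-x_i^2}{x_{i+1}}.$$

If $M$ is not a square, the second entry is $(1-x_1^2)/n<1$. If $M$ is a square, then $n\ge2$ and the entry is $17/(9n)<1$. Thus (3) holds. Also $\langle\mathcal D_M,\mathcal I\rangle=(\operatorname{Tr}F_0)^2=M$.

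Suppose that a model exists, and apply Lemma 12 with $L=\mathbb CF_1$.

(Case 1) Let $M$ not be a square. Only the first row of $F_1$ is nonzero. By (b), $G$ is the direct sum of $G_{11}$ and an identity, so $G_{11}$ is a projection. By (a),

$$G_{11}/x_1=\big(n-(d-1)\big)1=x_1\cdot1.$$

Thus $G_{11}=x_1^2\cdot1$, which contradicts $0<x_1<1$.

(Case 2) Let $M$ be a square. Only the first two rows of $F_1$ are nonzero. By (b), the block matrix $[G_{ij}]_{i,j=1}^2$ is a projection. By (a) and (c),

$$3G_{11}+\tfrac32G_{22}=1,\qquad1-G_{11}\le\tfrac{3n}2G_{22}.$$

The equation gives $G_{11}\le\frac13$ and $G_{22}\le\frac23$. The inequality then gives $G_{22}\ge\frac4{9n}$. Substituting back, $G_{11}\le\frac13-\frac2{9n}$. Hence $\|G_{11}\|+\|G_{22}\|<1$.

Since $G^2=G$, we have $G_{12}=G_{11}G_{12}+G_{12}G_{22}$, and taking norms forces $G_{12}=0$. Then $G_{22}$ is a projection with $\frac4{9n}\le G_{22}\le\frac23$, which is impossible. ∎

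### D. The classification

**Theorem 14.** *Let $a,b,M$ be positive integers. Then $f^{\rm SE}(\mathcal N,M)=f^{\rm QNS}(\mathcal N,M)$ for every channel $\mathcal N$ from $\mathbb C^a$ to $\mathbb C^b$ if and only if $M=1$, $M\ge\min(a,b)^2$, or $a=b=2$.*

*Proof.* Sufficiency follows from Proposition 3 and Theorem 4.

For necessity, we first note that a separation persists when $a$ or $b$ is increased. To see this, embed the output in the larger space, and precede the channel by a channel that is a left inverse of the embedding of the input. The old and new channels can each be obtained from the other by pre- and post-processing, so they have the same success probabilities.

Now let $2\le M<\min(a,b)^2$ and $(a,b)\ne(2,2)$. If $M\le3$, then $a,b\ge2$ and one of them is at least $3$, so Proposition 10 applies.

If $M\ge4$, then $3\le d=\lfloor\sqrt M\rfloor+1\le\min(a,b)$. The space $K_0$ of Proposition 13 has codimension $2<d$. By Lemma 11, it is the Kraus operator space of a channel $\mathcal N_0$, and $\langle\mathcal D_M,\mathcal N_0\rangle=0$ by (2). Lemma 8 with $\mathcal N_1=\mathcal I$, together with Proposition 13, gives the separation. ∎

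**Remark 15.** The parameter $\delta$ in (9) can be arbitrarily small. So for $d\ge3$ and $(d-1)^2\le M<d^2$, the separation occurs arbitrarily close to the noiseless channel on $\mathbb C^d$.

For simulation, the channel $\mathcal N_0$ is not needed, and the qubit exception disappears.

**Corollary 16.** *For channels from $\mathbb C^b$ to $\mathbb C^a$, we have $\overline{\mathcal S}{}_M^{\rm SE}=\mathcal S_M^{\rm QNS}$ if and only if $M=1$ or $M\ge\min(a,b)^2$.*

*Proof.* Sufficiency is Proposition 3. Otherwise $2\le d=\lfloor\sqrt M\rfloor+1\le\min(a,b)$. By Proposition 13 and Lemma 7, $\mathcal D_M$ lies in $\mathcal S_M^{\rm QNS}$ but not in $\overline{\mathcal S}{}_M^{\rm SE}$. Both sets are stable under pre- and post-processing, so the dimensions can be increased as before. ∎

Thus, for two and three messages, QNS correlations can simulate qubit channels that entanglement cannot even approximate. Theorem 4 says that no qubit channel can detect this difference through its average success probability.

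## IV. A channel with no optimal entanglement-assisted code

In this section, we show that finite-dimensional models would not suffice in Section III.

We use embezzling states [12]. Let $|\phi\rangle=(|00\rangle+|11\rangle)/\sqrt2$ on qubits $Q,Q'$. For every $\varepsilon>0$, there are a finite-dimensional pure state $\mu$ on $RR'$ and unitaries $V$ on $QR$ and $V'$ on $Q'R'$ such that

$$\big\|(V\otimes V')|00\rangle|\mu\rangle-|\phi\rangle|\mu\rangle\big\|\le\varepsilon. \tag{10}$$

The idea of using such states to consume different amounts of entanglement in superposition comes from the quantum reverse Shannon theorem [13]. They also yield games with no optimal finite-dimensional strategy [14].

**Theorem 17.** *There is a channel $\mathcal N$ on $\mathbb C^4$ such that $f^{\rm SE}(\mathcal N,9)=f^{\rm QNS}(\mathcal N,9)$, but no code with finite-dimensional entanglement attains this value.*

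*Proof.* Put

$$F_0=\operatorname{diag}(\tfrac12,\tfrac12,1,1),\qquad L=\operatorname{span}\{|1\rangle\langle3|,\,|2\rangle\langle3|\},\qquad K_0=(\mathbb CF_0+L)^\perp.$$

Since $K_0$ has codimension $3<4$, it is the Kraus operator space of a channel $\mathcal N_0$. Let $\mathcal N$ be given by (9) with $\mathcal N_1=\mathcal I$. The channel

$$\mathcal D(\rho)=F_0\rho F_0+\tfrac34(\rho_{11}+\rho_{22})\,|3\rangle\langle3|$$

satisfies (8) with $M=9$.

We first show that $\mathcal D\in\overline{\mathcal S}{}_9^{\rm SE}$. Split the input as $B_1\oplus B_2$, where $B_1=\operatorname{span}\{|1\rangle,|2\rangle\}$ and $B_2=\operatorname{span}\{|3\rangle,|4\rangle\}$. Let $C=\mathbb C|*\rangle\oplus B_2$ be a qutrit. Define a contraction $\Gamma:B\otimes R\to C\otimes R$ to be the identity on $B_2\otimes R$, and for $v\in B_1$ put

$$\Gamma(v\otimes r)=|*\rangle\otimes\langle\phi|_{B_1Q}\big(v\otimes V(|0\rangle\otimes r)\big).$$

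The parties share $\mu$. Bob applies a two-outcome instrument whose first outcome has Kraus operator $\Gamma$. On the other outcome, he prepares $|3\rangle$ on $C$. He then teleports $C$, which takes nine messages.

Alice applies the isometry $W:C\otimes R'\to A\otimes R'$ that is the identity on $B_2\otimes R'$ and sends $|*\rangle\otimes r'$ to $V'(|0\rangle\otimes r')$. Here $Q'$ is identified with $\operatorname{span}\{|1\rangle,|2\rangle\}\subset A$.

We have $\langle\phi|_{B_1Q}(v\otimes|\phi\rangle_{QQ'})=v/2$ for $v\in B_1$. Together with (10), this gives

$$\|W\Gamma(v\otimes\mu)-F_0v\otimes\mu\|\le\varepsilon\|v\|\qquad\text{for all }v\in B.$$

So as $\varepsilon\to0$, the first outcome implements $\rho\mapsto F_0\rho F_0$. The other outcome gives $|3\rangle\langle3|$ with the remaining probability. The simulated channels therefore converge to $\mathcal D$. By Lemmas 2 and 8, $f^{\rm SE}(\mathcal N,9)=f^{\rm QNS}(\mathcal N,9)$.

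Now suppose that a finite-dimensional $(\mathbb CI,K_0)$-model exists. Lemma 12(a) and (b), with $n=3$, give

$$1=G_{44}=\frac13\sum_{m=1}^9e^m_{44}.$$

Each $e^m_{44}$ is one of four equivalent projections summing to $1$, so it has normalized trace $\frac14$. Taking normalized traces gives $1=\frac34$. Hence there is no such model, and Lemma 8 completes the proof. ∎

## V. Conclusion

We have determined all dimensions and message numbers for which shared entanglement always matches QNS correlations in one-shot average success probability. Apart from a single message and the range covered by teleportation, only qubit channels have this property. The reason is that the translation of the Bloch ball does not affect the average success probability, and removing it leaves a Pauli channel up to unitaries.

The qubit equality is also special to a single use. Consider the depolarizing channel $\mathcal N=\eta\,\mathcal I+(1-\eta)\mathcal R$ with $0<\eta<1$. We can write

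$$\mathcal N^{\otimes2}=\gamma\,\mathcal R^{\otimes2}+(1-\gamma)\,\mathcal N_1,\qquad\gamma=(1-\eta)^2,$$

where the Kraus operator space of $\mathcal N_1$ is spanned by the seven Pauli operators acting on at most one qubit. Their products span all two-qubit operators, so Lemma 9 applies to $\mathcal N_1$ with $a=4$ and $\kappa=7/4$. By (5),

$$f^{\rm SE}(\mathcal N^{\otimes2},2)<f^{\rm QNS}(\mathcal N^{\otimes2},2)=1-\tfrac12(1-\eta)^2.$$

So two uses already separate the resources for a single bit.

Two questions remain. One is the size of the largest gap for given $(a,b,M)$, especially for $a=b=d$ and $M=d^2-1$. The other is to find the smallest dimensions and message number for which an optimal entanglement-assisted code can fail to exist.
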